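# A Necessary and Sufficient Condition for Average Cost Control of Stable Linear Systems in Hilbert Space by Bounded Measurable Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We treat an exponentially stable linear stochastic system in a Hilbert space, with a bounded measurable nonlinear feedback which enters through the same operator as the additive noise. The noise may be arbitrarily degenerate. One condition decides whether the average cost per unit time problem is well posed: every state reachable by a square integrable input must be reachable within a fixed time.

If the condition holds, every feedback has exactly one invariant measure. For bounded measurable costs an optimal stationary control then exists, and a pointwise minimum condition is necessary and sufficient for optimality. No strong Feller property is needed. If the condition fails, there are arbitrarily small uniformly continuous feedbacks with several invariant measures, arbitrarily small measurable feedbacks with none, and problems in which the least stationary cost is not attained.

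The condition holds for stable linear equations with bounded delay, and for the heat equation on an interval with finitely many actuators. It fails for the Dirichlet heat equation on a bounded domain in two or more dimensions, whenever finitely many actuators make it approximately controllable.

## 1. Introduction

Kushner [1] showed that the average cost problem for a stable nondegenerate diffusion needs no continuity of the drift or cost in the state. Each measurable feedback has a unique invariant measure, an optimal feedback exists, and a feedback is optimal exactly when its own auxiliary function offers no pointwise improvement. His example of a stable system is a linear one with a bounded controlled perturbation.

Our purpose is to find exactly when these conclusions hold for that example if the state is infinite dimensional and the noise is additive and possibly degenerate. The answer is Theorem 1.1. It is assembled from Theorems 3.1 (the invariant measure), 4.1 (the auxiliary function), 5.1 (existence and characterization of optimal controls) and 6.1 (the converse, which is the main part).

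Let $E$ and $U$ be real separable Hilbert spaces. A dot denotes either inner product. The standing conditions are the following.

**(A1)** $A$ generates a strongly continuous semigroup $S(t)$ on $E$ with $\|S(t)\|\le Me^{-\gamma t}$, $\gamma>0$. The operator $\sigma:U\to E$ is bounded, and $\int_0^\infty\|S(t)\sigma\|_{HS}^2\,dt<\infty$.

**(A2)** The action set $\mathscr A$ is a compact metric space. The functions $b:E\times\mathscr A\to U$ and $k:E\times\mathscr A\to\mathbb R$ are bounded, Borel, and continuous in the action.

A *drift* is a bounded Borel map $\beta:E\to U$. The model is

$$dx(t)=Ax(t)\,dt+\sigma[\beta(x(t))\,dt+dw(t)],\tag{1.1}$$

where $w$ is a cylindrical Wiener process on $U$. Let $I(\beta)$ be the set of invariant probability measures of (1.1). An *admissible control* is a Borel map $u:E\to\mathscr A$. We write $b^u(x)=b(x,u(x))$ and $k^u(x)=k(x,u(x))$. The stationary cost is

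$$\int k^u\,d\nu,\qquad \nu\in I(b^u).\tag{1.2}$$

For $0\le t\le\infty$ define

$$Q_t=\int_0^tS(s)\sigma\sigma^*S(s)^*ds,\qquad \mathcal R_t=\Big\{\int_0^tS(s)\sigma h(s)\,ds:\ h\in L^2(0,t;U)\Big\}.$$

The Gaussian measure $\mu=N(0,Q_\infty)$ is the only member of $I(0)$. The deciding condition is

**(R)** There are finite $t_0>0$ and $c_0\ge1$ such that $Q_\infty\le c_0Q_{t_0}$.

By the range inclusion theorem ([2], Appendix B), (R) says that $\mathcal R_{t_0}=\mathcal R_\infty$ for some finite $t_0$.

**Theorem 1.1.** *Under* (A1), *the following are equivalent.*

(a) *Condition* (R) *holds.*

(b) *Every drift has exactly one invariant measure.*

(c) *For some $\varepsilon>0$, every drift bounded by $\varepsilon$ has at least one invariant measure.*

(d) *For some $\varepsilon>0$, every uniformly continuous drift bounded by $\varepsilon$ has at most one invariant measure.*

(e) *Whenever* (A2) *holds and $b(\cdot,\alpha_0)=0$ for some action $\alpha_0$, the infimum of* (1.2) *over all pairs $(u,\nu)$ is attained.*

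**Remark.** Condition (R) always holds if $\dim E<\infty$. The uncontrolled process is strong Feller at time $t$ exactly when $S(t)S(t)^*\le CQ_t$ for some $C$, which is null controllability [2]. This implies (R), because

$$Q_\infty=Q_t+S(t)Q_\infty S(t)^*.\tag{1.3}$$

Section 7 shows that (R) is strictly weaker, even among approximately controllable systems.

Dynamic programming suggests the equation

$$LV+H(x,\sigma^*\nabla V)=\theta^*,\qquad H(x,p)=\min_{\alpha\in\mathscr A}\,[k(x,\alpha)+b(x,\alpha)\cdot p],\tag{1.4}$$

where $L$ is the uncontrolled generator. Under (R) we solve (1.4) in $L^2(\mu)$. The recurrence cycles and transition densities of [1] are not available, and we use no compactness or convexity argument for existence.

The finite dimensional theory is described in [3]. In infinite dimensions, the average cost problem has been treated under smoothing assumptions [4], [5], or with dissipativity and data which are Lipschitz in the state [6], [7], [8]. The $L^2(\mu)$ approach to Bellman equations on a finite horizon is developed in [9].

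For invariant measures, the closest work is that of Chojnowska-Michalik [10]. She obtained existence and uniqueness of an invariant *density* from hyperboundedness, which holds under (R); see also Hino [11] and Wang [12]. Singular invariant measures were excluded in symmetric and sectorial settings in [14], [15], following Shigekawa [13]. We reprove the statement about densities, since we need uniform constants, and we exclude singular measures under (R) alone.

We know of no earlier converse. Ours uses a hierarchy in which each level is governed by the next, an idea due to Bramson and Kalikow [16] for chains with infinite memory. The new point is that such a hierarchy can be built inside *every* system which satisfies (A1) and violates (R).

Section 2 collects properties of (1.1). Sections 3 to 5 assume (R). Section 6 proves the converse, and Section 7 gives the examples.

## 2. Solutions of (1.1)

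A *$K$-process* is a progressively measurable process of the form

$$x(t)=S(t)x(0)+\int_0^tS(t-s)\sigma\,d\xi(s),\qquad d\xi=\beta(t)\,dt+dw,$$

where $w$ is a cylindrical Wiener process for a filtration $\mathcal F_t$, and $\beta(t)$ is progressively measurable with $|\beta(t)|\le K$. A solution of (1.1) is such a process with $\beta(t)=\beta(x(t))$.

By Girsanov's theorem [2], solutions exist and are unique in law. They are Markov, with transition operators

$$P_t^\beta\phi(x)=E\Big[\phi(x(t))\exp\Big(\int_0^t\beta(x(s))\cdot dw-\tfrac12\int_0^t|\beta(x(s))|^2ds\Big)\Big],$$

where on the right $x(\cdot)$ is the uncontrolled process started at $x$. This formula shows that $P_t^\beta$ is Feller if $\beta$ is continuous. Write $P_t=P_t^0$.

Each $\nu\in I(\beta)$ is the marginal law of a *stationary solution*, defined on the whole time axis and jointly stationary with the increments of $w$. By (A1),

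$$x(t)=\int_{-\infty}^tS(t-s)\sigma\,d\xi(s).\tag{2.1}$$

**Lemma 2.1.** *Assume* (A1). *For every $K$-process, Borel $\phi\ge0$, Borel set $\Gamma$ and $p>1$,*

$$E[\phi(x(s+t))\mid\mathcal F_s]\le e^{K^2t/(2p-2)}\,[P_t\phi^p(x(s))]^{1/p},\tag{2.2}$$

$$[E\,P_t1_\Gamma(x(0))]^2\le e^{K^2t}\,P\{x(t)\in\Gamma\}.\tag{2.3}$$

**Proof.** Change the measure so that $\xi$ is a Wiener process on the interval in question. The density in either direction is a stochastic exponential with integrand bounded by $K$. Its conditional $L^q$ norm is at most $e^{(q-1)K^2t/2}$. Hölder's inequality gives (2.2), and the Schwarz inequality in the other direction gives (2.3). Q.E.D.

**Lemma 2.2.** *Assume* (A1), *and fix $K$.*

(i) *The invariant measures of all drifts bounded by $K$ form a tight family. For the corresponding stationary solutions, $x(t)-x(0)\to0$ in probability as $t\to0$, uniformly.*

(ii) *A continuous drift has an invariant measure.*

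(iii) *Let $\beta$ be a continuous drift. If $|\beta_n|\le K$, $\nu_n\in I(\beta_n)$ and $\int|\beta_n-\beta|\,d\nu_n\to0$, then all weak limit points of $\nu_n$ lie in $I(\beta)$.*

(iv) *Let $\beta$ be a continuous drift, and $\mathcal O\supset I(\beta)$ a weakly open set of probability measures. There is $\delta>0$ such that $|\beta'|\le K$, $\nu'\in I(\beta')$ and $\int|\beta'-\beta|\,d\nu'\le\delta$ together imply $\nu'\in\mathcal O$.*

**Proof.** The map $h\mapsto\int_0^TS(s)\sigma h(s)ds$ is Hilbert–Schmidt on $L^2(0,T;U)$. With exponential stability, this shows that

$$\Big\{\int_0^\infty S(s)\sigma h(s)ds:\ |h|\le K\Big\}$$

is relatively compact. By (2.1), $x(0)$ is the sum of a point of this set and a variable with law $\mu$. This proves tightness.

The increment $x(t)-x(0)$ is the sum of $(S(t)-I)x(0)$, a term of size $O(t)$, and a variable with law $N(0,Q_t)$. Since $S(t)\to I$ uniformly on compact sets, (i) follows. The same decomposition shows that the laws of a solution started at $0$ are tight, so the Krylov–Bogolyubov argument gives (ii).

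Start from $\nu_n$. On $[0,t]$, the relative entropy of the law with drift $\beta_n$ with respect to the law with drift $\beta$ is at most $\frac t2\int|\beta_n-\beta|^2d\nu_n$. Pinsker's inequality gives

$$|\nu_n(\phi)-\nu_n(P_t^\beta\phi)|\le\sup|\phi|\,\Big(t\int|\beta_n-\beta|^2d\nu_n\Big)^{1/2}.$$

The Feller property now yields (iii). Finally, (iv) follows from (i) and (iii) by contradiction. Q.E.D.

## 3. The Invariant Measure

Write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$. Let $\rho(t)$ be the least nonnegative number such that

$$S(t)Q_\infty S(t)^*\le\rho(t)^2Q_\infty .$$

Then $\rho\le1$ and $\rho(t+s)\le\rho(t)\rho(s)$. By (1.3), condition (R) gives $\rho(t_0)^2\le1-1/c_0$, so $\rho$ decays exponentially.

The operator $P_t$ is the second quantization of a contraction of norm $\rho(t)$ [17]. We use two known consequences, the second being Nelson's theorem [18]:

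$$\|P_t\phi-\mu(\phi)\|_2\le\rho(t)\|\phi\|_2,\tag{3.1}$$

$$\|P_t\phi\|_q\le\|\phi\|_p\quad\text{if }1<p\le q<\infty,\ \ \rho(t)^2\le\frac{p-1}{q-1}.\tag{3.2}$$

Fix $\tau>0$, depending only on $t_0$ and $c_0$, with $\rho(\tau)^2\le1/3$. In Sections 3 and 4, all constants depend only on $K,t_0,c_0$.

**Lemma 3.1.** *Assume* (A1) *and* (R). *Let a $K$-process have initial law $f\mu$, with $f\in L^2(\mu)$. Then $x(t)$ has a law $f_t\mu$, and for some $B\ge1$ and $C$,*

$$\|f_{n\tau}\|_2\le2^{-n}\|f\|_2+2B,\qquad\sup_t\|f_t\|_2\le C\|f\|_2.\tag{3.3}$$

**Proof.** Take $p=2$ in (2.2). Since $\mu$ is invariant for $P_t$,

$$E\phi(x(s+t))\le e^{K^2t/2}\|f_s\|_2\|\phi\|_2.$$

Thus the densities exist, and $\|f_{s+t}\|_2\le e^{K^2t/2}\|f_s\|_2$.

Next take $p=5/4$, and use (3.2) with exponents $6/5$ and $8/5$:

$$E\phi(x(s+\tau))\le e^{2K^2\tau}\|f_s\|_2\,\|P_\tau\phi^{5/4}\|_{8/5}^{4/5}\le e^{2K^2\tau}\|f_s\|_2\|\phi\|_{3/2}.$$

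Hence $\|f_{s+\tau}\|_3\le e^{2K^2\tau}\|f_s\|_2$. Interpolation with $\|f_{s+\tau}\|_1=1$ and Young's inequality give

$$\|f_{s+\tau}\|_2\le\|f_{s+\tau}\|_3^{3/4}\le\tfrac12\|f_s\|_2+B.$$

Iteration proves (3.3). Q.E.D.

For a drift $\beta$, let $T_t$ be the positive linear operator on $L^2(\mu)$ which carries the initial density of (1.1) to the density at time $t$. It preserves integrals and does not increase the $L^1$ norm.

**Theorem 3.1.** *Assume* (A1) *and* (R), *and let $\beta$ be a drift bounded by $K$. Then $I(\beta)$ consists of one measure $\mu_\beta=f_\beta\mu$, where $f_\beta>0$ a.e. and $\|f_\beta\|_2\le C$. There is $a>0$ such that*

$$\|T_tf\|_2\le Ce^{-at}\|f\|_2\quad\text{whenever }\mu(f)=0.\tag{3.4}$$

**Proof.** Since $|T_tf|\le T_t|f|$, Lemma 3.1 gives, for all $f\in L^2(\mu)$,

$$\|T_{n\tau}f\|_2\le2^{-n}\|f\|_2+2B\|f\|_1 .$$

Use the equivalent norm $\|f\|_*=\max(\|f\|_1,\|f\|_2/(8B))$. Fix $t=n\tau$ with $n\ge2$ and $32B\rho(t)\le1/4$, and put $c=e^{-K^2t}/16$.

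Let $\mu(f)=0$ and $\|f\|_*\le1$. We claim that $\|T_tf\|_*\le1-c$. We already have $\|T_tf\|_2/(8B)\le1/2$. So only the $L^1$ norm needs attention, and only when $\|f\|_1>1/2$.

In that case $f=\frac12\|f\|_1(g_1-g_2)$, where $g_1,g_2$ are probability densities with $\|g_i\|_2\le32B$. If $\mu(\Gamma)\ge1/2$, then (3.1) gives $\langle g_i,P_t1_\Gamma\rangle\ge1/4$. By (2.3), both numbers $\langle T_tg_i,1_\Gamma\rangle$ lie in $[c,1]$. Hence

$$|\langle T_t(g_1-g_2),1_\Gamma\rangle|\le1-c.$$

Taking complements extends this to every $\Gamma$. Therefore $\|T_tf\|_1\le1-c$, as claimed. Iteration gives (3.4).

By (3.3) and (3.4), $T_{t+s}1-T_t1=T_t(T_s1-1)$ tends to zero as $t\to\infty$, uniformly in $s$. Thus $T_t1$ converges to an invariant density $f_\beta$ with $\|f_\beta\|_2\le C$. If $\mu(\Gamma)>0$, then $\langle f_\beta,P_t1_\Gamma\rangle>0$ for large $t$ by (3.1), and so $\mu_\beta(\Gamma)>0$ by (2.3).

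Now let $\nu\in I(\beta)$ be arbitrary, and start (1.1) from $\nu$. Adjoin to $\mathcal F_0$ an independent variable $x'$ with law $\mu$, and put

$$x'(t)=x(t)+S(t)(x'-x(0)).$$

This need not solve (1.1). It is, however, a $K$-process with initial law $\mu$, so $|E\phi(x'(t))|\le C\|\phi\|_2$ by Lemma 3.1. Since $x'(t)-x(t)\to0$, we obtain $|\nu(\phi)|\le C\|\phi\|_2$ for all bounded Lipschitz $\phi$. Hence $\nu=f\mu$ with $f\in L^2(\mu)$. Applying (3.4) to $f-f_\beta$ gives $\nu=\mu_\beta$. Q.E.D.

For an admissible $u$, write $\mu_u$ for the invariant measure of $b^u$, and put $\theta(u)=\int k^ud\mu_u$. This measure is ergodic and equivalent to $\mu$. So, for $\mu$-almost every initial state, $\theta(u)$ is the almost sure limit of $T^{-1}\int_0^Tk^u(x(t))dt$.

## 4. The Auxiliary Function

Let $L$ be the generator of $P_t$ on $L^2(\mu)$. Let $\mathcal E$ be the span of the functions $\cos(\ell\cdot x)$ and $\sin(\ell\cdot x)$, $\ell\in\operatorname{Dom}A^*$. This algebra is dense in $L^2(\mu)$, is contained in $\operatorname{Dom}L$, and is invariant under $P_t$. It is therefore a core for $L$.

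On $\mathcal E$ put $DV=\sigma^*\nabla V$. Integrating $L(V^2)=2VLV+|DV|^2$ gives

$$\|DV\|_2^2=-2\langle LV,V\rangle.\tag{4.1}$$

Thus $D$ and (4.1) extend to $\operatorname{Dom}L$ by continuity in the graph norm. Closability of $D$ is not needed.

For a $K$-process with initial density in $L^2(\mu)$, Itô's formula gives

$$EV(x(t))-EV(x(0))=E\int_0^t[LV(x(s))+\beta(s)\cdot DV(x(s))]\,ds\tag{4.2}$$

for $V\in\mathcal E$. By Lemma 3.1, (4.2) extends to all $V\in\operatorname{Dom}L$. In particular, for every drift $\beta$,

$$\int(LV+\beta\cdot DV)\,d\mu_\beta=0.\tag{4.3}$$

Let $\mathcal D=\{V\in\operatorname{Dom}L:\mu(V)=0\}$. It is a Banach space with norm $\|V\|_{\mathcal D}=\|V\|_2+\|DV\|_2+\|LV\|_2$.

**Lemma 4.1.** *Assume* (A1) *and* (R). *For every drift $\beta$ bounded by $K$, every $V\in\mathcal D$ and every real $c$,*

$$|c|+\|V\|_{\mathcal D}\le C\,\|LV+\beta\cdot DV-c\|_2.$$

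**Proof.** Put $g=LV+\beta\cdot DV-c$. By (4.2) and linearity, for $f\in L^2(\mu)$,

$$\langle T_tf,V\rangle-\langle f,V\rangle=\int_0^t\langle T_sf,g+c\rangle\,ds.$$

Take $f=V$, so that the term with $c$ vanishes. Letting $t\to\infty$ and using (3.4), we get $\|V\|_2\le C\|g\|_2$. By (4.1),

$$\tfrac12\|DV\|_2^2=\langle\beta\cdot DV-g,V\rangle\le(K\|DV\|_2+\|g\|_2)\|V\|_2,$$

so $\|DV\|_2\le C\|g\|_2$. Finally, $c=\mu(\beta\cdot DV-g)$ and $LV=g+c-\beta\cdot DV$. Q.E.D.

**Theorem 4.1.** *Assume* (A1) *and* (R). *Let $h:E\times U\to\mathbb R$ be Borel, with $h(\cdot,0)\in L^2(\mu)$ and $|h(x,p)-h(x,p')|\le K|p-p'|$. Then exactly one pair $(V,c)\in\mathcal D\times\mathbb R$ satisfies*

$$LV+h(\cdot,DV)=c\qquad\mu\text{-a.e.}$$

**Proof.** For $0\le s\le1$, define $\Phi_s:\mathcal D\times\mathbb R\to L^2(\mu)$ by

$$\Phi_s(V,c)=LV+s\,h(\cdot,DV)-c .$$

Given $V$ and $V'$, put $p=DV-DV'$. Let $\beta=s[h(\cdot,DV)-h(\cdot,DV')]\,p/|p|^2$ where $p\ne0$, and $\beta=0$ elsewhere. Then $|\beta|\le K$, and

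$$\Phi_s(V,c)-\Phi_s(V',c')=L(V-V')+\beta\cdot D(V-V')-(c-c').$$

By Lemma 4.1, $\Phi_s$ is injective, and its inverse has Lipschitz constant at most $C$, for every $s$.

The map $\Phi_0$ is onto: by (3.1) we may take $V=-\int_0^\infty P_t(g-\mu(g))dt$ and $c=-\mu(g)$. If $\Phi_s$ is onto, the equation $\Phi_{s'}(V,c)=g$ can be written as

$$(V,c)=\Phi_s^{-1}\big(g+(s-s')h(\cdot,DV)\big).$$

The right side is a contraction when $CK|s-s'|<1$. Finitely many such steps show that $\Phi_1$ is onto. Q.E.D.

Assume (A2), and take $h(x,p)=k^u(x)+b^u(x)\cdot p$. By (4.3), the constant $c$ is $\theta(u)$. We obtain the auxiliary function $V^u\in\mathcal D$, with

$$LV^u+k^u+b^u\cdot\psi^u=\theta(u),\qquad\psi^u=DV^u.\tag{4.4}$$

## 5. The Maximum Principle and Existence of an Optimal Control

Let $K=\sup|b|$. For every Borel $\psi:E\to U$, the measurable selection theorem gives an admissible $u$ with $k^u+b^u\cdot\psi=H(\cdot,\psi)$. Call such a $u$ a *minimizer for* $\psi$. Theorem 4.1 with $h=H$ gives the unique solution $(V^*,\theta^*)\in\mathcal D\times\mathbb R$ of (1.4). Put $\psi^*=DV^*$.

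**Theorem 5.1.** *Assume* (A1), (A2) *and* (R).

(i) *$\theta^*=\min_u\theta(u)$, and every minimizer for $\psi^*$ is optimal.*

(ii) *An admissible $u$ is optimal if and only if*

$$k^u+b^u\cdot\psi^u=H(\cdot,\psi^u)\qquad\mu\text{-a.e.}\tag{5.1}$$

*If* (5.1) *fails, every minimizer $v$ for $\psi^u$ has $\theta(v)<\theta(u)$.*

(iii) *Let the initial law be $f\mu$, with $f\in L^2(\mu)$. Every nonanticipative action process $\alpha(t)$ satisfies*

$$E\int_0^Tk(x(t),\alpha(t))\,dt\ge\theta^*T-C\|f\|_2.$$

*For an optimal admissible control, the left side is at most $\theta^*T+C\|f\|_2$. Here $C$ depends only on $K,t_0,c_0$ and $\sup|k|$.*

**Proof.** Apply (4.3) with drift $b^v$, first to $V^*$ and then to $V^u$. This gives

$$\theta(v)-\theta^*=\int[k^v+b^v\cdot\psi^*-H(\cdot,\psi^*)]\,d\mu_v,\tag{5.2}$$

$$\theta(v)-\theta(u)=\int[k^v-k^u+(b^v-b^u)\cdot\psi^u]\,d\mu_v.\tag{5.3}$$

The second identity is the counterpart of formula (6.5) of [1]. The integrand in (5.2) is nonnegative and vanishes for a minimizer. This proves (i).

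If (5.1) holds, then (5.3) is nonnegative for every $v$. If it fails, let $v$ be a minimizer for $\psi^u$. The integrand in (5.3) is then nonpositive, and negative on a set of positive $\mu$ measure. Since $\mu_v$ is equivalent to $\mu$, we get $\theta(v)<\theta(u)$. This proves (ii).

For (iii), use (4.2) with $V=V^*$ and $\beta(t)=b(x(t),\alpha(t))$:

$$E\int_0^Tk\,dt-\theta^*T=EV^*(x(0))-EV^*(x(T))+E\int_0^T[k+b\cdot\psi^*-H(\cdot,\psi^*)]\,dt.$$

Lemmas 3.1 and 4.1 bound the first two terms on the right. The last term is nonnegative. For an optimal admissible control its integrand vanishes $\mu$-a.e. by (5.2), so the term is zero. Q.E.D.

**Corollary.** *Under the same conditions, if $v$ is a minimizer for a Borel function $\psi$, then*

$$\theta(v)-\theta^*\le C\|\psi-\psi^*\|_2 .$$

**Proof.** The integrand in (5.2) is at most $2K|\psi-\psi^*|$. The density of $\mu_v$ is bounded in $L^2(\mu)$, uniformly in $v$. Q.E.D.

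**Remark.** The corresponding corollary in [1] leaves a tail term, whose uniform smallness has to be assumed. For the present model no such assumption is needed. On the other hand, some restriction on the initial law is unavoidable. The scalar system with $A=-1$ and $\sigma=0$ satisfies (R), and the cost $k=1_{\{0\}}$ distinguishes $x(0)=0$ from every other initial state.

## 6. Necessity of (R)

We first show that a system violating (R) contains nearly exact oscillators with arbitrarily small damping. A very small feedback can excite such an oscillator, while a prescribed Lipschitz feedback hardly disturbs it. The oscillators will then serve as switches.

In this section $E$ and $U$ are complexified, and the dot is extended *bilinearly*. Put $g_\ell(s)=\sigma^*S(s)^*\ell$. For real $\ell$ we have $Q_t\ell\cdot\ell=\int_0^t|g_\ell|^2ds$.

We use the following result of Kato ([19], Chapter IV, §5). For a closed operator $G$, the set of $z$ for which $G+z$ has closed range and finite dimensional kernel is open. On each of its components, $\dim\ker(G+z)$ is constant outside a discrete set.

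**Lemma 6.1.** *Assume* (A1), *suppose that* (R) *fails, and let $0<\eta<\gamma$. There are $z_n=\eta+i\omega_n$, unit vectors $v_n\in U_{\mathbb C}$ and vectors $\ell_n\in E_{\mathbb C}$ such that*

$$g_{\ell_n}(s)-e^{-z_ns}v_n\to0\quad\text{in }L^1(0,\infty)\text{ and in }L^2(0,\infty),\tag{6.1}$$

*and one of the following holds:*

(I) *$|\omega_n|\to\infty$;*

(II) *$v_n\to0$ weakly and $v_n\cdot v_n\to0$.*

**Proof.** Put $\kappa=\eta/2$. Let $\mathcal K$ be the closure of $\{g_\ell:\ell\in E_{\mathbb C}\}$ in the Hilbert norm

$$\|g\|^2=\int_0^\infty e^{2\kappa s}|g(s)|^2ds .$$

Up to a constant, this norm dominates those of $L^1$ and $L^2$. The left shifts $\Theta_t$ form a strongly continuous contraction semigroup on $\mathcal K$, since $\Theta_tg_\ell=g_{S(t)^*\ell}$. Its generator $G$ acts by $Gg=g'$. Define

$$m(z)=\inf\{\|(G+z)g\|:\ g\in\operatorname{Dom}G,\ \|g\|=1\}.$$

This function is Lipschitz with constant one.

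*Step 1. For each $a\in(\kappa,\gamma)$, $\inf_\omega m(a+i\omega)=0$.*

We adapt the Plancherel argument of the Gearhart–Prüss theorem [20]. Suppose that the infimum is positive. Take $g=g_\ell$ with $\ell\in\operatorname{Dom}A^*$. Let $\chi$ be smooth, zero for $t\le0$ and one for $t\ge1$, and put $h(t)=\chi(t)e^{at}\Theta_tg$. Since $a<\gamma$, the functions $h$, $h'$ and $Gh$ decay exponentially. Also

$$h'-(G+a)h=\chi'(t)e^{at}\Theta_tg.$$

Take Fourier transforms in $t$ and use the lower bound on $m$. Plancherel's theorem gives

$$\int_1^\infty e^{2at}\|\Theta_tg\|^2dt\le C\|g\|^2,$$

with $C$ independent of $\ell$.

The function $J(t)=e^{2\kappa t}\|\Theta_tg\|^2=\int_t^\infty e^{2\kappa s}|g|^2ds$ is nonincreasing. Hence $(T-1)J(T)\le CJ(0)$. For $T=1+2C$ we get $J(0)\le2(J(0)-J(T))$. By density, $Q_\infty\le2e^{2\kappa T}Q_T$. This is (R), a contradiction.

*Step 2. There are $z_n=\eta+i\omega_n$ and unit vectors $g_n$ with $(G+z_n)g_n\to0$, such that either $|\omega_n|\to\infty$, or $\omega_n$ is constant and $g_n\to0$ weakly.*

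Suppose not. Then $m(\eta+i\omega)$ is bounded away from zero for large $|\omega|$.

Moreover, each operator $G+\eta+i\omega$ has finite dimensional kernel and closed range. Indeed, an infinite dimensional kernel contains an orthonormal sequence. If the range is not closed, there are unit vectors orthogonal to the kernel whose images tend to zero. Their weak limit points lie in the kernel, and so vanish.

By openness, compactness and the Lipschitz property of $m$, both facts persist in a thin vertical strip about $\operatorname{Re}z=\eta$. By Kato's result, $G+z$ is injective in this strip outside a countable set. Choose a line $\operatorname{Re}z=a\in(\kappa,\gamma)$ in the strip which misses that set. On this line $m$ is positive, continuous, and bounded away from zero at infinity. This contradicts Step 1.

*Step 3. Conclusion.*

Put $r_n=(G+z_n)g_n$. Then

$$g_n(s)=e^{-z_ns}g_n(0)+\int_0^se^{-z_n(s-t)}r_n(t)\,dt.$$

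The last term has norm at most $\|r_n\|/(\eta-\kappa)$, which tends to zero. Hence $|g_n(0)|\to\sqrt\eta$. Dividing by $|g_n(0)|$ and approximating by functions $g_{\ell_n}$ gives (6.1).

The first alternative of Step 2 is (I). In the second, $v_n\to0$ weakly. Pass to a subsequence along which $v_n\cdot v_n$ converges, while $v_n\cdot v_{n+1}$ and $\bar v_n\cdot v_{n+1}$ tend to zero. Replace $v_n$ by $v_n+iv_{n+1}$ and $\ell_n$ by $\ell_n+i\ell_{n+1}$, and normalize. Since $z_n$ is constant, (6.1) is preserved, and (II) holds. Q.E.D.

Let $\Lambda$ equal $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$, and be linear in between.

**Lemma 6.2.** *Assume* (A1), *and suppose that* (R) *fails. Let $\beta^0$, $\beta^1$ and the members of a finite set $\mathcal B$ be Lipschitz drifts bounded by $K-1$. Let $r\ge1$ and $0<\varepsilon\le1$. Then there are a bounded linear map $Y:E\to\mathbb C$, a number $z$ with $0<\operatorname{Re}z<1$, and a Lipschitz drift $p$ bounded by $\varepsilon$, with the following properties. Put*

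$$\lambda=\Lambda(|Y|^2/r),\qquad\tilde\beta=(1-\lambda)\beta^0+\lambda\beta^1.$$

(i) *If $\nu$ is invariant for $\tilde\beta$, or for a member of $\mathcal B$, then $\int|Y|^2d\nu\le1$.*

(ii) *If $\nu\in I(\tilde\beta+p)$, then $\nu\{|Y|^2\le r/2\}<6/r$.*

(iii) *Every stationary solution with a drift bounded by $K$ satisfies, for $t\ge0$,*

$$\big(E|Y(x(t))-e^{-zt}Y(x(0))|^2\big)^{1/2}\le1+Kt+\sqrt t.$$

**Proof.** Fix $0<\eta<\min(\gamma,1)$ with $4\sqrt{2r\eta}\le\varepsilon$, and take the sequences of Lemma 6.1. Let $F$ be smooth, with $0\le F\le2$, $F=2$ on $[0,r]$ and $F=0$ on $[2r,\infty)$. Define

$$Y_n(x)=\sqrt\eta\,\ell_n\cdot x,\qquad\pi_n(y)=2\sqrt\eta\,F(|y|^2)\operatorname{Re}(\bar y\,v_n),\qquad p_n=\pi_n\circ Y_n.$$

The maps $\pi_n:\mathbb C\to U$ are bounded by $\varepsilon$ and are Lipschitz uniformly in $n$. Define $\tilde\beta_n$ from $Y_n$ as in the statement. We show that $Y_n,z_n,p_n$ will do for all large $n$.

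Below, $\|\cdot\|_P$ is the mean square norm. The symbol $o(1)$ refers to $n\to\infty$, with $\eta$ and $r$ fixed. It is uniform over the stationary solutions under consideration.

*Step 1. The functional $Y_n$ follows an exact oscillator.*

For a stationary solution with drift bounded by $K$, put

$$y_0(t)=\sqrt\eta\int_{-\infty}^te^{-z_n(t-s)}v_n\cdot d\xi(s).$$

By (2.1), $Y_n(x(t))=\sqrt\eta\int_{-\infty}^tg_{\ell_n}(t-s)\cdot d\xi(s)$. Use the $L^1$ convergence in (6.1) for the drift part of $\xi$, and the $L^2$ convergence for the Wiener part. This gives

$$\|Y_n(x(t))-y_0(t)\|_P=o(1).\tag{6.2}$$

Directly from the definition,

$$\|y_0(0)\|_P\le1+K/\sqrt\eta,\qquad\|y_0(t)-e^{-z_nt}y_0(0)\|_P\le Kt+\sqrt t.\tag{6.3}$$

These estimates prove (iii) for large $n$.

*Step 2. The drift $\tilde\beta_n$ does not excite the oscillator.*

Put $B(t)=\tilde\beta_n(x(t))$ and

$$q(t)=\sqrt\eta\int_{-\infty}^te^{-z_n(t-s)}v_n\cdot B(s)\,ds.$$

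We claim that $\|q(0)\|_P=o(1)$.

In case (II), use

$$|v_n\cdot\tilde\beta_n(x)|\le|v_n\cdot\beta^0(x)|+|v_n\cdot\beta^1(x)|.$$

The right side is bounded and tends to zero uniformly on compact sets. The claim follows from Lemma 2.2(i).

In case (I), put $h=\pi/|\omega_n|$. There is a constant $C$, independent of $n$, such that

$$|B(h)-B(0)|\le C\min(1,|x(h)-x(0)|)+C\,\big||Y_n(x(h))|-|Y_n(x(0))|\big|.$$

Only the modulus of $Y_n$ appears, and $|e^{-z_nh}|\to1$. Thus Lemma 2.2(i), (6.2) and (6.3) give $\|B(h)-B(0)\|_P=o(1)$. By stationarity, $\|q(h)-q(0)\|_P=o(1)$. But $e^{-z_nh}=-e^{-\eta h}$, so

$$|q(h)+e^{-\eta h}q(0)|\le Kh .$$

Subtracting proves the claim.

*Step 3. Proof of* (i).

Let the drift be $\tilde\beta_n+\iota p_n$, with $\iota=0$ or $1$, and put $y=y_0-q$. This process is stationary, and

$$dy=-z_ny\,dt+\sqrt\eta\,v_n\cdot[\iota\,\pi_n(Y_n(x(t)))\,dt+dw],\qquad\|Y_n(x(0))-y(0)\|_P=o(1).\tag{6.4}$$

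If $\iota=0$, then $E|y(0)|^2=1/2$. This gives (i) for $\tilde\beta_n$ and large $n$. For a member of $\mathcal B$, repeat the argument with that member in place of both $\beta^0$ and $\beta^1$. The functionals $Y_n$ are unchanged.

*Step 4. Proof of* (ii).

Let $\iota=1$. Replacing $\pi_n(Y_n(x(t)))$ by $\pi_n(y(t))$ in (6.4) changes the drift by $o(1)$ in mean square. Put

$$N=|y|^2,\qquad \zeta=\operatorname{Re}(\bar y\,v_n),\qquad\text{so that}\quad2|\zeta|^2=N+\operatorname{Re}(\bar y^2\,v_n\cdot v_n).$$

Apart from the error just mentioned,

$$dN=\eta\,[1-2N+4F(N)|\zeta|^2]\,dt+2\sqrt\eta\,\zeta\cdot dw.$$

Apply Itô's formula to $e^{-|y|^2}$, whose gradient is bounded, and use stationarity. We obtain

$$E\,e^{-N}[1+(2F(N)-3)N]+\operatorname{Re}\big[(v_n\cdot v_n)\,E\,\Xi(y)\big]=o(1),\tag{6.5}$$

where $\Xi(y)=e^{-|y|^2}(2F(|y|^2)-1)\,\bar y^2$.

The second term in (6.5) is $o(1)$. In case (II) this holds because $\Xi$ is bounded. In case (I), apply Itô's formula to $\Xi(y)$. The rotation $-i\omega_ny$ contributes $2i\omega_n\Xi(y)$ to the drift, and all other contributions are bounded uniformly in $n$. Stationarity then gives $E\,\Xi(y)=O(1/|\omega_n|)$.

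The integrand of the first term in (6.5) equals $(1+N)e^{-N}$ for $N\le r$. For $N>r$ it is at least $-3re^{-r}$. Hence

$$E[(1+N)e^{-N};\,N\le r]\le3re^{-r}+o(1).$$

Since $(1+N)e^{-N}$ is decreasing in $N$, it follows that $P\{N\le3r/4\}\le4e^{-r/4}+o(1)$. By (6.4),

$$P\{|Y_n(x(0))|^2\le r/2\}\le4e^{-r/4}+o(1).$$

Finally, $4e^{-r/4}\le16/(er)<6/r$. Q.E.D.

**Theorem 6.1.** *Assume* (A1), *and suppose that* (R) *fails. Let $\beta_0$ be any Lipschitz drift, and let $0<\varepsilon\le1$.*

(i) *Some uniformly continuous drift $\beta$ with $|\beta-\beta_0|\le\varepsilon$ has at least two invariant measures.*

(ii) *Some Borel drift $\beta$ with $|\beta-\beta_0|\le\varepsilon$ has no invariant measure.*

(iii) *There are data satisfying* (A2) *for which the infimum of* (1.2) *is not attained. They can be chosen with $|b|\le\varepsilon$, $b(\cdot,\alpha_0)=0$ for some $\alpha_0$, each $b(x,\mathscr A)$ convex, and $k$ independent of the action.*

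**Proof.** Take $K=\sup|\beta_0|+2$.

*Proof of* (i). Apply Lemma 6.2 with $\beta^0=\beta^1=\beta_0$, $r=18$ and bound $\varepsilon/2$. Let $\phi$ be the resulting function $\lambda$, and define the open sets

$$\mathcal O_0=\{\nu:\nu(\phi)<1/3\},\qquad\mathcal O_1=\{\nu:\nu(\phi)>2/3\}.$$

We construct Lipschitz drifts $\beta_j^0,\beta_j^1$, $j\ge1$, such that for $i=0,1$,

$$I(\beta_j^i)\subset\mathcal O_i,\qquad|\beta_j^1-\beta_j^0|\le\varepsilon2^{-j},\qquad|\beta_j^i-\beta_0|\le\varepsilon(1-2^{-j}).\tag{6.6}$$

The pair $\beta_1^0=\beta_0$, $\beta_1^1=\beta_0+p$ satisfies (6.6), by Lemma 6.2(i), (ii) and Chebyshev's inequality.

Given the $j$th pair, choose $\delta$ from Lemma 2.2(iv) for both $(\beta_j^0,\mathcal O_0)$ and $(\beta_j^1,\mathcal O_1)$. Apply Lemma 6.2 to this pair, with $r$ and a bound $\varepsilon'\le\varepsilon2^{-j-1}$ such that $6/r+\varepsilon'\le\delta$. Put

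$$\beta_{j+1}^0=\tilde\beta,\qquad\beta_{j+1}^1=\tilde\beta+p.$$

Then

$$\int|\beta_{j+1}^0-\beta_j^0|\,d\nu\le\nu(\lambda)\le4/r\qquad\text{for }\nu\in I(\beta_{j+1}^0),$$

$$\int|\beta_{j+1}^1-\beta_j^1|\,d\nu\le\nu(1-\lambda)+\varepsilon'\le6/r+\varepsilon'\qquad\text{for }\nu\in I(\beta_{j+1}^1).$$

Both bounds are at most $\delta$. So (6.6) holds for $j+1$.

Since $|\beta_{j+1}^0-\beta_j^0|\le\varepsilon2^{-j}$, the two sequences converge uniformly to the same uniformly continuous drift $\beta$. Choose $\nu_j^i\in I(\beta_j^i)$. By Lemma 2.2, these measures exist and have limit points $\nu^0,\nu^1\in I(\beta)$. The limit points differ, because $\nu^0(\phi)\le1/3$ and $\nu^1(\phi)\ge2/3$.

*Proof of* (ii). Given $\beta_0,\dots,\beta_{j-1}$, apply Lemma 6.2 with

$$\beta^0=\beta^1=\beta_{j-1},\qquad\mathcal B=\{\beta_0,\dots,\beta_{j-1}\},\qquad r=4^j.$$

Call the results $Y_j,z_j,p_j$, and put $\beta_j=\beta_{j-1}+p_j$. The inequality

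$$\nu\{|Y_j|^2\le4^j/2\}<6\cdot4^{-j}\tag{6.7}$$

defines a weakly open set of measures containing $I(\beta_j)$. By Lemma 2.2(iv), there is $\delta_j\in(0,1)$ such that (6.7) holds for the invariant measures of every drift within uniform distance $\delta_j$ of $\beta_j$. At stage $j$ we require

$$|p_j|\le2^{-j}\min(\varepsilon,\delta_1,\dots,\delta_{j-1}).$$

Then $\beta_\infty=\lim\beta_j$ exists, and every $\nu\in I(\beta_\infty)$ satisfies (6.7) for all $j$.

Define the Borel set

$$Z=\{x:\ 2^{-j}Y_j(x)\to0\}.$$

If $\nu\in I(\beta_i)$ with $i$ finite, then $\int|Y_j|^2d\nu\le1$ for all $j>i$. If $\nu\in I(\beta_\infty)$, the Borel–Cantelli lemma applies to (6.7). Thus

$$\nu(Z)=1\ \text{ for }\nu\in I(\beta_i),\ i<\infty;\qquad\nu(Z)=0\ \text{ for }\nu\in I(\beta_\infty).\tag{6.8}$$

Let $\beta=\beta_\infty$ on $Z$ and $\beta=\beta_0$ off $Z$. Suppose that $\nu\in I(\beta)$, and take its stationary solution. By Lemma 6.2(iii), for each $t\ge0$,

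$$\sum_j4^{-j}\,|Y_j(x(t))-e^{-z_jt}Y_j(x(0))|^2<\infty\quad\text{a.s.}$$

Since $e^{-t}\le|e^{-z_jt}|\le1$, we get $1_Z(x(t))=1_Z(x(0))$ a.s. By Fubini's theorem, this holds almost surely for almost all $t\ge0$.

If $\nu(Z)>0$, condition on the $\mathcal F_0$ event $\{x(0)\in Z\}$. The conditioned process solves (1.1) with drift $\beta_\infty$, and has law $\nu(\cdot\mid Z)$ at every time $t\ge0$. This law is therefore in $I(\beta_\infty)$, contrary to (6.8). If $\nu(Z)=0$, the process solves (1.1) with drift $\beta_0$. Then $\nu\in I(\beta_0)$, again contrary to (6.8). Hence $I(\beta)$ is empty.

*Proof of* (iii). Carry out the last construction with $\beta_0=0$. Let $\mathscr A=[0,1]^{\mathbb N}$ and $b(x,\alpha)=\sum_j\alpha_jp_j(x)$. For $x\in Z$, let $J(x)$ be the largest $j$ with $|Y_j(x)|^2>4^j/2$, or $0$ if there is none. Put $k=1/(1+J)$ on $Z$, and $k=1$ off $Z$.

Each $\beta_j$ is the drift of a constant control, and it has an invariant measure $\nu$. By (6.7) and (6.8),

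$$\int k\,d\nu\le\frac1{1+j}+6\cdot4^{-j}.$$

So the infimum of (1.2) is zero. It is not attained, since $k>0$ everywhere. Q.E.D.

**Proof of Theorem 1.1.** Theorem 3.1 shows that (a) implies (b), and (b) implies (c) and (d). Theorems 3.1 and 5.1 show that (a) implies (e). If (a) fails, Theorem 6.1 with $\beta_0=0$ shows that (c), (d) and (e) all fail. Q.E.D.

## 7. Heat Equations and Delay Equations

The two results below are variants of classical facts about exponential sums [21] and about attainable sets of delay systems [22]. We include short proofs of the forms needed here.

**Theorem 7.1.** *Assume* (A1). *Let $A$ be self-adjoint with compact resolvent, and let $\dim U=m<\infty$. Let $-\lambda_j$ be the distinct eigenvalues of $A$, with $\lambda_1<\lambda_2<\cdots$ and eigenspaces $E_j$. Put $d_j=\dim\sigma^*E_j$. Then* (R) *holds if and only if $\sum_jd_j/\lambda_j<\infty$.*

**Proof.** Suppose that the sum is finite. By density it suffices to consider finite sums $\ell$ of eigenvectors. A component $g$ of $g_\ell$ is then a combination of finitely many functions $e^{-\lambda_js}$ with $d_j\ge1$. Let $\hat g$ be its Laplace transform, and put

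$$\Pi(z)=\prod_j\frac{\lambda_j+z}{\lambda_j-z},$$

the product being taken over these $j$.

The function $\Pi\hat g$ belongs to the Hardy space $H^2$ of the left half plane, and $|\Pi|=1$ on the imaginary axis. Put $h=\lambda_1/2$. On the line $\operatorname{Re}z=-h$,

$$|\Pi(z)|\ge c:=\prod_{j:\,d_j\ge1}\frac{\lambda_j-h}{\lambda_j+h}>0.$$

The $L^2$ norm of $\Pi\hat g$ on this line is at most its norm on the axis. By Plancherel's theorem,

$$\int_0^\infty e^{2hs}|g|^2ds\le c^{-2}\int_0^\infty|g|^2ds.$$

Thus $Q_\infty-Q_t\le c^{-2}e^{-2ht}Q_\infty$, which gives (R).

Conversely, assume (R). Since $\int_t^\infty|g_\ell|^2\le\rho(t)^2\int_0^\infty|g_\ell|^2$, we have $\|g_\ell\|_{L^1}\le C\|g_\ell\|_{L^2}$. Give the finite dimensional space $\{g_\ell:\ell\in E_1+\dots+E_n\}$ the inner product of $L^2(0,\infty;U)$. On it, the operator $Jg(s)=\int_s^\infty g$ has trace $\sum_{j\le n}d_j/\lambda_j$. Also

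$$\int_0^\infty Jg\cdot g\,ds=\tfrac12\Big|\int_0^\infty g\,ds\Big|^2 .$$

So the trace is half the squared Hilbert–Schmidt norm of the map $g\mapsto\int_0^\infty g$. This map has rank at most $m$ and norm at most $C$. Hence $\sum_{j\le n}d_j/\lambda_j\le mC^2/2$ for all $n$. Q.E.D.

Let $A$ be the Dirichlet Laplacian on a bounded domain in $\mathbb R^d$, with finitely many actuators in $L^2$.

On an interval, the sum converges for every choice of actuators, so Theorems 3.1 and 5.1 apply. For instance, take one actuator on $(0,\pi)$ with sine coefficients $e^{-j^3}$. This system is approximately controllable. It is not strong Feller at any time $t$, since that would require $e^{-2j^2t}\le Ce^{-2j^3}$ for all $j$.

Now let $d\ge2$, and suppose that the system is approximately controllable. This means that $d_j=\dim E_j$ for all $j$. Counted with multiplicity, the $n$th eigenvalue is $O(n^{2/d})$, so the sum diverges. All the conclusions of Theorem 6.1 then hold. An example is a rectangle with simple spectrum and one actuator whose Fourier coefficients are all nonzero.

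**Theorem 7.2.** *Let $y(t)\in\mathbb R^n$ satisfy*

$$dy(t)=\Big[\int_{[-r,0]}\mathsf M(ds)\,y(t+s)\Big]dt+\Sigma\,d\xi(t),$$

*where $\mathsf M$ is a finite matrix valued measure and $\Sigma$ is any $n\times m$ matrix. Take the state $(y(t),y(t+\cdot))$ in $E=\mathbb R^n\times L^2(-r,0;\mathbb R^n)$. If the unforced equation is exponentially stable, then* (A1) *and* (R) *hold.*

**Proof.** Condition (A1) holds because the noise is finite dimensional. Put

$$\Delta y=y'-\int\mathsf M(ds)\,y(\cdot+s).$$

The entries of $\Delta$ are commuting causal convolution operators. Let $\mathsf d$ be its determinant and $\Delta^\#$ its adjugate. The operator $\mathsf d$ has order $n$. The operator $\Delta^\#$ has order at most $n-1$ and memory at most $(n-1)r$.

The symbol of $\mathsf d$ is $(i\omega)^n+O(1+|\omega|^{n-1})$, and by stability it has no real zero. Hence $\mathsf d$ maps the Sobolev space $H^n(\mathbb R)$ onto $L^2(\mathbb R)$. Also, the response to an input $h\in L^2(\mathbb R;\mathbb R^m)$ is the only solution in $H^1(\mathbb R;\mathbb R^n)$ of $\Delta y=\Sigma h$.

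Write $h=\mathsf d\,q$ with $q\in H^n$. The response is then $y=\Delta^\#\Sigma q$, so the state at time $0$ depends only on $q$ restricted to $[-nr,0]$. Let $\chi$ be smooth, equal to one on $[-nr,\infty)$ and zero on $(-\infty,-nr-1]$. The input $\mathsf d(\chi q)$ is square integrable, vanishes before time $-nr-1$, and produces the same state at time $0$. Thus $\mathcal R_\infty=\mathcal R_{nr+1}$. Q.E.D.
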